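# THE EXACT MINIMAX COST OF A RANDOM DESIGN IN HETEROSCEDASTIC NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* A regression function from a periodic Sobolev ball of integer order $m\ge1$ is observed with normal errors. The scale function and the design density are positive and have bounded derivatives. The minimax Mean Integrated Squared Error (MISE) is known to have the same rate and constant for fixed and random designs. We find the order at which this agreement ends. When the ball and the nuisance functions are given, the minimax MISE over all estimators is larger for the random design, and the difference is asymptotic to an explicit constant times $n^{-4m/(2m+1)}$. We also find the number of additional observations that make up the loss. For the uniform or the optimal design density it is asymptotic to the trace of Pinsker's filter. The risk formula covers all designs with independent predictors and a given average density, including stratified designs. The proof compares the minimax risks without evaluating either of them to this accuracy.

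*Key words and phrases:* Deficiency, heteroscedastic regression, least favorable prior, Pinsker's constant, random design, stratification.

## 1. Introduction

Consider the observations $(X_i,Y_i)$ with

$$Y_i=f(X_i)+\sigma(X_i)\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $\xi_i$ are i.i.d. standard normal and independent of the predictors. Let $h$ be a density on $[0,1]$. In the *fixed design*, $X_i$ is the $i/(n+1)$ quantile of $h$. In an *independent design*, the $X_i$ are independent with densities $h_{ni}$ such that $n^{-1}\sum_i h_{ni}=h$. The usual *random design* is the case $h_{ni}=h$. We work under the assumptions of Efromovich and Pinsker (1996).

**A.** The function $f$ lies in the class $\mathcal F$ of 1-periodic functions with $\int_0^1(f^2+[f^{(m)}]^2)dx\le Q$. Here $m\ge1$ is an integer and $Q>0$.

**B.** The functions $\sigma$ and $h$ are positive on $[0,1]$ and have bounded derivatives.

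Put $\lambda^2=\sigma^2/h$ and $\Lambda=\int_0^1\lambda^2dx$. The associated white noise model, with Brownian motion $w$, is

$$dY(t)=f(t)dt+n^{-1/2}\lambda(t)dw(t),\qquad 0\le t\le 1.\tag{1.2}$$

Let $R_n^{\rm fix}$, $R_n^{\rm ind}$, $R_n^{\rm ran}$ and $R_n^{\rm wn}$ be the values of $\inf_{\check f}\sup_{f\in\mathcal F}E_f\int_0^1(\check f-f)^2dx$ in these four models. The expectation includes the predictors. The infimum is over all estimators, which may depend on $m$, $Q$, $\sigma$ and the design densities.

Efromovich and Pinsker (1996) showed that $R_n^{\rm fix}$ and $R_n^{\rm ran}$ are both asymptotic to

$$(2m+1)^{1/(2m+1)}Q^{1/(2m+1)}\Big[\frac{m\Lambda}{\pi(m+1)n}\Big]^{2m/(2m+1)},\tag{1.3}$$

and that a data-driven estimator attains this value. Related sharp results are in Pinsker (1980), Nussbaum (1985), Efromovich (1996) and Galtchouk and Pergamenshchikov (2009). Particular estimators can lose a constant factor under random predictors (Chu and Marron (1991)). Remark 3.1 of Efromovich and Pinsker notes such a loss for their own estimator, and they remove it by averaging over a growing number of spacings.

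We ask how much of this loss no estimator can remove. Under A and B the answer is

$$R_n^{\rm ran}-R_n^{\rm fix}\sim\frac{2m}{2m+1}\,\frac{\int_0^1\sigma^2h^{-2}dx}{(\int_0^1\sigma^2h^{-1}dx)^2}\,(R_n^{\rm fix})^2 .\tag{1.4}$$

To our knowledge, neither the order nor the sign of this difference has been established before. Asymptotic equivalence (Brown and Low (1996), Brown, Cai, Low and Zhang (2002)) gives only upper bounds on differences of risks. For constant $\sigma$ and equidistant predictors, the Le Cam distance to white noise is $O(n^{1/2-m})$ (Rohde (2004), Reiss (2008)). For large $m$ this gives the analog of (2.3) below in that case. For random designs, Pathak, Wainwright and Xiao (2024) determine minimax risks over ellipsoids up to constant factors.

The closest precedents for (1.4) come from two other settings. In a linear model with $p$ random covariates, Mourtada (2022) obtains the exact minimax risk and the lower bound $\sigma^2p/(n-p+1)$, to be compared with $\sigma^2p/n$. For a Gaussian process prior, a learning curve approximation of Sollich and Halees (2002) adds the estimation error to the noise variance. Applied formally to Pinsker's prior with constant $\sigma$ and $h$, it predicts (1.4).

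A Gaussian calculation cannot prove (1.4), however. The right-hand side is of order $n^{-4m/(2m+1)}$, which is much smaller than $1/n$. The least favorable prior is not Gaussian, and we locate each minimax risk only to within roughly $1/n$. Our approach is to differentiate the Bayes risk with respect to the design. The main step shows that the first two derivatives have the same asymptotics for all nearly least favorable priors.

Section 2 states the results. Section 3 studies the Bayes risk of an arbitrary prior, and Section 4 treats nearly least favorable priors. Section 5 completes the proof.

## 2. Lower Bound and Its Sharpness

For $j\in\mathbb Z$ set $a_j=(1+(2\pi j)^{2m})^{1/2}$. In terms of Fourier coefficients $\theta_j$, the class $\mathcal F$ is defined by $q(f):=\sum a_j^2|\theta_j|^2\le Q$. Pinsker's weights are $\ell_j=(1-\kappa a_j)_+$, where $\kappa>0$ solves $n^{-1}\Lambda\sum\ell_j(1-\ell_j)=\kappa^2Q$. Put

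$$r=r_n=n^{-1}\Lambda\sum\ell_j=\kappa^2Q+n^{-1}\Lambda\sum\ell_j^2,\qquad N=\kappa^{-1/m}/(2\pi).$$

Then $\ell_j=0$ for $|j|\ge N$, so $1/N$ plays the role of the bandwidth. Approximating sums by integrals shows that $r$ is asymptotic to (1.3) and that

$$N\asymp n^{1/(2m+1)},\qquad r\asymp\kappa^2\asymp N/n,\qquad \sum\ell_j^2\sim\frac{2m}{2m+1}\sum\ell_j .\tag{2.1}$$

Define

$$\psi(u)=\prod_{s=1}^2\frac{\int_0^1(1-v^m)^s\cos(2\pi uv)\,dv}{\int_0^1(1-v^m)^s\,dv}.$$

This function is continuous, equals one at zero, is less than one elsewhere, and vanishes at infinity. For an independent design, let $X_i'$ be an independent copy of $X_i$ and put

$$D_n=\frac1n\sum_{i=1}^nE\Big\{\frac{\sigma^2(X_i)}{h^3(X_i)}\big[1-\psi(N(X_i-X_i'))\big]\Big\}.\tag{2.2}$$

**Theorem 2.1.** *Under assumptions* A *and* B,

$$R_n^{\rm fix}-R_n^{\rm wn}=o(r^2),\tag{2.3}$$

*and, uniformly over independent designs with average density $h$,*

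$$R_n^{\rm ind}-R_n^{\rm wn}=\frac{2m}{2m+1}\,\frac{r^2}{\Lambda^2}\,(D_n+o(1)).\tag{2.4}$$

*Also, for every constant $C_0$, uniformly over $1\le k\le C_0N$,*

$$R_n^{\rm wn}-R_{n+k}^{\rm wn}=\frac{2m}{2m+1}\,\frac{kr}{n}\,(1+o(1)).\tag{2.5}$$

The last relation converts risk into sample size. It gives the deficiency of the random design in the sense of Hodges and Lehmann (1970).

**Corollary 2.1.** *Under* A *and* B, *relation* (1.4) *holds. The smallest $k=k_n\ge0$ with $R^{\rm ran}_{n+k}\le R_n^{\rm fix}$ satisfies*

$$k_n\sim\frac{\int_0^1\sigma^2h^{-2}dx}{\int_0^1\sigma^2h^{-1}dx}\,\sum_j\ell_j\asymp n^{1/(2m+1)} .\tag{2.6}$$

Next let $M=M_n$ divide $n$. Split $[0,1]$ into $M$ intervals of equal $h$-probability, and draw $n/M$ independent predictors from $h$ conditioned on each interval.

**Corollary 2.2.** *Let* A *and* B *hold. For this stratified design, $R_n^{\rm ind}-R_n^{\rm fix}=o(r^2)$ if and only if $M/N\to\infty$. If $M/N\to0$, then $D_n\to\int_0^1\sigma^2h^{-2}dx$. If $M/N\to s\in(0,\infty)$, then*

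$$D_n\to\int_0^1\frac{\sigma^2(x)}{h^2(x)}\int_{-1}^1(1-|u|)\Big[1-\psi\Big(\frac{u}{sh(x)}\Big)\Big]du\,dx>0 .$$

**Remark 2.1.** The ratio of integrals in (2.6) equals one for $h\equiv1$. It also equals one for the optimal density $h^*=\sigma/\int\sigma$ of Efromovich and Pinsker. In these cases randomization costs one observation per degree of freedom of Pinsker's filter, whatever $\sigma$ is.

**Remark 2.2.** As a lower bound, (2.4) applies to adaptive estimators too. The matching upper bound is not constructive and uses $m$, $Q$, $\sigma$ and the design densities. We do not claim that an adaptive estimator reaches this precision.

**Proof of Corollaries 2.1 and 2.2.** The strata have lengths of order $1/M$. Hence $N|X_i-X_i'|$ tends in probability, uniformly in $i$, to infinity if $M/N\to0$ and to zero if $M/N\to\infty$. If $M/N\to s\in(0,\infty)$, the stratum containing $x$ has length $(1+o(1))/(Mh(x))$, and the predictors in it are asymptotically uniform. This gives the three limits of $D_n$. Passing to subsequences gives the "if and only if" statement.

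The case $M=1$ is (1.4). For $k=\lfloor cN\rfloor$ with fixed $c>0$, Theorem 2.1 yields

$$R^{\rm ran}_{n+k}-R_n^{\rm fix}=\frac{2m}{2m+1}\Big[\frac{r^2}{\Lambda^2}\int_0^1\sigma^2h^{-2}dx-\frac{kr}n\Big]+o(r^2).$$

Since $R_n^{\rm ran}$ is nonincreasing in $n$, (2.6) follows. ∎

## 3. Bayes Risk as a Function of the Design

From now on $n$ is large, and $C,c$ are positive constants that do not depend on $n$, the prior or the particular design. The norm and inner product of $L_2[0,1]$ are $\|\cdot\|$ and $(\cdot,\cdot)$. For a possibly signed measure $\mu$, write $(f,g)_\mu=\int fg\,d\mu$. Because $m\ge1$,

$$N^3\le Cn,\qquad Nr^2\asymp nr^3\le C/n .\tag{3.1}$$

The symbol $\tilde O(b)$ denotes a quantity bounded by $C_\epsilon n^\epsilon b$ for every $\epsilon>0$. For a random variable, $Y\prec b$ means that $(E|Y|^k)^{1/k}=\tilde O(b)$ for every $k$. This relation is preserved by products and conditional expectations. It implies $P(|Y|>n^\epsilon b)=O(n^{-a})$ for all $\epsilon,a>0$. Consequently, if $Y'\ge0$ and $E(Y')^2$ is bounded by a power of $n$, then

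$$E|Y|Y'\le\tilde O(b)\,(EY'+n^{-a})\quad\text{for every }a.\tag{3.2}$$

To a finite measure $\mu$ on $[0,1]$ we attach the observation

$$Z(g)=(f,g)_\mu+\xi(g),\qquad g\in L_2(\mu),$$

where $\xi$ is the isonormal Gaussian process on $L_2(\mu)$. Model (1.1) corresponds to $\mu=\sum\sigma^{-2}(X_i)\delta_{X_i}$, and model (1.2) to $\mu_0=n\lambda^{-2}dx$. A random $\mu$ is always observed and independent of $f$.

Let $B(\pi,\mu)$ be the Bayes risk of a prior $\pi$ on $\mathcal F$ for a given $\mu$. The class $\mathcal F$ is convex and compact, so estimators may be taken $\mathcal F$-valued, and the loss is then bounded and continuous. By the minimax theorem (Le Cam (1986), Chapter 2), the minimax risk equals $\sup_\pi EB(\pi,\mu)$.

Call $\mu$ *regular* if, for every interval $I$,

$$|\mu(I)-\mu_0(I)|\le(1+n|I|)^{1/2}\ln^2n .\tag{3.3}$$

For $N\le J\le N^{16/15}$, let $V$ be the space of real trigonometric polynomials of degree at most $J$. Let $\Pi$ and $P_\mu$ be the orthogonal projections onto $V$ in $L_2[0,1]$ and $L_2(\mu)$. Put

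$$\|g\|_*=\|g\|+\|g'\|/J,\qquad \eta=(J/n)^{1/2}\ln^2n .$$

For $g\in V$ we have $\|g\|_*\le C\|g\|$ and $\sup g^2\le CJ\|g\|^2$.

**Lemma 3.1.** *Let $\mu$ be regular. For absolutely continuous functions on $[0,1]$,*

$$|(g_1,g_2)_{\mu-\mu_0}|\le Cn\eta\|g_1\|_*\|g_2\|_* .\tag{3.4}$$

*Moreover $\|g\|_\mu^2\le Cn\|g\|_*^2$ and $\|P_\mu g\|_*\le C\|g\|_*$, and $\|g\|_\mu^2\asymp n\|g\|^2$ for $g\in V$.*

**Proof.** Cut $[0,1]$ into $\lceil J\rceil$ equal intervals $I$. Integration by parts and (3.3) give

$$\Big|\int_Ig\,d(\mu-\mu_0)\Big|\le C(n/J)^{1/2}\ln^2n\int_I(J|g|+|g'|)dx .$$

Sum over $I$, take $g=g_1g_2$ and use the Cauchy–Schwarz inequality. This proves (3.4). The other assertions follow because $\eta\to0$ and $\|P_\mu g\|_\mu\le\|g\|_\mu$. ∎

Write $\langle\cdot\rangle$ for the posterior expectation, and put $\bar f=\langle f\rangle$ and $e=f-\bar f$. Both $\sup|e|$ and $\|e^{(m)}\|$ are bounded by $C$. Since $Z(g)$ is observed, $(e,g)_\mu=\langle\xi(g)\rangle-\xi(g)$. Therefore

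$$E|(e,g)_\mu|^k\le C_k\|g\|_\mu^k\quad\text{for all }k .\tag{3.5}$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator on the circle, and set

$$\Omega(x)=1+\int[\mathcal Mf^{(m)}(x)]^2\pi(df).$$

This function does not depend on $\mu$. Since $\mathcal M$ is bounded on $L_2$, we have $\int\Omega\,dx\le C$.

**Lemma 3.2.** *For every prior on $\mathcal F$ and every regular $\mu$,*

$$\|e\|^2\prec r,\qquad\|e'\|^2\prec N^2r,\qquad\int e^6dx\prec r^3,\qquad Ee^6(x)\le\tilde O(r^3)\,\Omega(x).$$

**Proof.** Take $J=N$. Applying (3.5) to a $\mu$-orthonormal basis of $V$ gives $\|P_\mu e\|_*^2\prec N/n$. Also $\|e-P_\mu e\|_*\le C\|e-\Pi e\|_*\le CN^{-m}$. This proves the first two bounds.

For the other two we use the maximal function device of Hedberg (1972). Fix $x$. Let $b=1/(Ns)$, where $s\ge1$ is a power of two not exceeding $s^*=n/(N\ln^5n)$. In the arc $[x,x+b]$ choose $m$ arcs $I_k$ of length $b/(2m)$, separated by gaps of the same length. By (3.3), $\mu(I_k)\ge cnb$.

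Lagrange interpolation from points $t_k\in I_k$ to the point $x$ has bounded coefficients. By Taylor's formula, its error for the function $e$ is at most $Cb^m\mathcal Me^{(m)}(x)$. Average over independent $t_k$ distributed as $\mu(\cdot\cap I_k)/\mu(I_k)$. We obtain a nonrandom function $g_s$ with $\|g_s\|_\mu^2\le C/(nb)\le Crs$ and

$$|e(x)|\le|(e,g_s)_\mu|+Cr^{1/2}s^{-1}z,\qquad z=1+\mathcal Me^{(m)}(x).$$

If $z^{2/3}\le s^*$, choose $s$ within a factor two of $z^{2/3}$. Otherwise use $e^6(x)\le C\le Cr^3z^2\ln^{15}n$. There are $O(\ln n)$ values of $s$, so (3.5) gives $e^6(x)\le Y_xz^2$, with $Y_x\prec r^3$ uniformly in $x$. Thus, for every $\epsilon>0$,

$$e^6(x)\le n^\epsilon r^3z^2+C\,1\{Y_x>n^\epsilon r^3\}.$$

Integrating over $x$ gives the third bound. The fourth follows on taking expectations, because $\mathcal Me^{(m)}\le\mathcal Mf^{(m)}+\langle\mathcal Mf^{(m)}\rangle$. ∎

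Introduce the $L_2$-valued posterior moments $c_x=\langle e\,e(x)\rangle$ and $c_{xy}=\langle e\,e(x)e(y)\rangle$. For given $\mu$ put

$$G(x)=E\|c_x\|^2,\qquad H(x,y)=E\{2(c_x,c_y)c_x(y)-\|c_{xy}\|^2\}.$$

The identities in the next lemma are versions of known formulas for Gaussian channels; see Payaró and Palomar (2009) and Guo, Wu, Shamai and Verdú (2011).

**Lemma 3.3.** *Let $\mu$ and $\mu+\nu$ be regular, where $\nu$ is a signed measure. For $0\le t\le1$, with $G$ and $H$ evaluated at $\mu+t\nu$,*

$$\frac{d}{dt}B(\pi,\mu+t\nu)=-\int G\,d\nu,\qquad\frac{d^2}{dt^2}B(\pi,\mu+t\nu)=\iint H\,d\nu\,d\nu .\tag{3.6}$$

*If $|\nu|([0,1])\le C$, the third derivative is bounded in absolute value by $\tilde O(r^4)\int\Omega\,d|\nu|$. Furthermore,*

$$\int G\,dx=\tilde O(r^2),\quad\ \sup G+\int|G'|dx=\tilde O(Nr^2),\quad\ |H(x,y)|\le\tilde O(r^3)(\Omega(x)+\Omega(y)).\tag{3.7}$$

**Proof.** Let $f_1,f_2,\dots$ be conditionally independent draws from the posterior, and put $e_a=f_a-\bar f$. We claim that, for bounded $\Phi$,

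$$\frac d{dt}E\Phi(f_1,\dots,f_k)=\sum_{a<b\le k}E\{\Phi(f_1,\dots,f_k)\,(e_a,e_b)_\nu\}.\tag{3.8}$$

First let $\nu\ge0$, and let $\mathcal L_t(f)$ be the likelihood ratio with respect to pure noise. Then $E\Phi$ is the pure noise expectation of

$$\int\Phi\prod_{a\le k}\mathcal L_t(f_a)\,d\pi^{\otimes k}\Big/\Big(\int\mathcal L_t\,d\pi\Big)^{k-1}.$$

Realize the noise so that $d\mathcal L_t(f)=\mathcal L_t(f)\,d\xi_t(f)$, where the $\xi_t(f)$ are Brownian motions with covariations $(f,g)_\nu dt$. By Itô's formula, the drift is obtained by multiplying the integrand by

$$\sum_{a<b}(f_a,f_b)_\nu-(k-1)\sum_a(f_a,\bar f)_\nu+\binom k2(\bar f,\bar f)_\nu=\sum_{a<b}(e_a,e_b)_\nu .$$

The stochastic integrals have mean zero because $\mathcal F$ is uniformly bounded. This proves (3.8) for $\nu\ge0$.

In (3.8) we may replace $(e_a,e_b)_\nu$ by $(f_a-f_{k+1},f_b-f_{k+2})_\nu$. The formula can therefore be iterated, and all partial derivatives in nonnegative directions are continuous. The chain rule applied to $(1-t)\mu+t(\mu+\nu)$ extends it to signed $\nu$.

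Since $B=\frac12E\|f_1-f_2\|^2$, its derivative is $-E(e_1,e_2)(e_1,e_2)_\nu=-\int G\,d\nu$. Next, $G(x)=\frac14E(g,\tilde g)g(x)\tilde g(x)$ with $g=f_1-f_2$ and $\tilde g=f_3-f_4$. We have

$$\langle g\,g(x)\rangle=2c_x,\qquad\langle g\,g(x)e_1(y)\rangle=c_{xy},\qquad\langle g\,g(x)e_1(y)e_2(y)\rangle=-2c_x(y)c_y .$$

In (3.8), each of the pairs $(1,2)$ and $(3,4)$ thus contributes $-(c_x,c_y)c_x(y)$. Each of the other four pairs contributes $\|c_{xy}\|^2/4$. This proves (3.6).

Three applications of (3.8) bound the third derivative by a finite sum of terms $CE\|e_a\|^2\|e_b\|_{|\nu|}^6$. Hölder's inequality, Lemma 3.2 and (3.2) give the stated bound. Finally, (3.7) follows from Lemma 3.2, the identity $G'(x)=2E(c_x,\partial_xc_x)$, and the inequality $\|\langle eY\rangle\|^2\le\langle\|e\|^2\rangle\langle Y^2\rangle$. ∎

## 4. Nearly Least Favorable Priors

The bounds (3.7) hold for all priors but are too crude for Theorem 2.1. We now sharpen them for priors whose Bayes risk is close to $r$. Throughout this section

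$$\omega=N^{1/15},\qquad J=\omega N .$$

Let $L$ be convolution with $K(t)=\sum\ell_j\exp(2\pi ijt)$. A function is identified with the operator of multiplication by it. Put $T=\Pi\lambda^{-2}\Pi$ and $U=\Pi\lambda^2\Pi$. The Fourier coefficients of $\lambda^{\pm2}$ are $O(1/|j|)$, so

$$\|(I-\Pi)\lambda^{\pm2}\Pi\|_{HS}^2\le C\sum_{j\ne0}j^{-2}\min(|j|,J)\le C\ln n,\qquad \Pi-TU=\Pi\lambda^{-2}(I-\Pi)\lambda^2\Pi .\tag{4.1}$$

Here $HS$ denotes the Hilbert–Schmidt norm.

For regular $\mu$, define $\hat f\in V$ by $(\hat f,g)_\mu=Z(g)$ for $g\in V$, and put $Z^\perp(g)=Z(g)-(\hat f,g)_\mu$. Then $\hat f=P_\mu f+\zeta$. Given $\mu$, the vector $\zeta$ is standard normal in $(V,\|\cdot\|_\mu)$ and independent of $(f,Z^\perp)$. Define $\tilde f\in V$ by

$$(\tilde f,g)=(\hat f,g)+n^{-1}Z^\perp(\lambda^2g),\qquad g\in V .$$

Finally, let $\tau(f)=\sum_{|j|>J}a_j^2|\theta_j|^2$. Note that

$$\|f-\Pi f\|_*^2\le CJ^{-2m}\tau(f)\le Cr\omega^{-2}\tau(f).\tag{4.2}$$

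**Lemma 4.1.** *For regular $\mu$ and $f\in\mathcal F$,*

$$E_f\|L\tilde f-f\|^2\le r-\tfrac12\kappa^2\tau(f)+\tilde O(\omega/n).$$

**Proof.** For $g\in V$,

$$(\tilde f-f,g)=n^{-1}\xi(\lambda^2g)+n^{-1}(f-\hat f,\lambda^2g)_{\mu-\mu_0}.$$

Accordingly write $\tilde f=\Pi f+\zeta_1+\zeta_2$. By (3.4), the centered vector $\zeta_1$ has covariance within $C\eta/n$ of $U/n$ in operator norm. Hence

$$E_f\|Lf+L\zeta_1-f\|^2=\sum(1-\ell_j)^2|\theta_j|^2+\frac{\Lambda+O(\eta)}n\sum\ell_j^2\le r-\tfrac12\kappa^2\tau(f)+C\eta r .$$

Here we used $1-\ell_j\le\kappa a_j$ for all $j$, and $\kappa^2a_j^2\ge2$ for $|j|>J$. Also $E\|\zeta_2\|^2\le C\eta^2E\|f-\hat f\|_*^2\le C\eta^2\omega r$. So including $\zeta_2$ changes the risk by at most $C\eta\omega^{1/2}r$, which is $\tilde O(\omega/n)$ by (3.1). ∎

**Lemma 4.2.** $R_n^{\rm wn}\ge r-Cn^{-1}\ln^2n$.

**Proof.** Let $V_0\subset V$ be the span of the frequencies with $\ell_j>0$. In this proof $T$ and $U$ are compressed to $V_0$, for which (4.1) also holds. On $V_0$ put $A_1=L^{1/2}$, $A_2=(I-L)^{1/2}$ and $S=A_1A_2^{-1}$. We first take the Gaussian prior with mean zero and covariance $SUS/n$. For it, $Eq(f)=Q$.

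Its Bayes risk $B_g$ satisfies $nB_g={\rm tr}(T+S^{-1}U^{-1}S^{-1})^{-1}$. We have $U^{-1}\le T$, since

$$(U^{-1}g,g)=\sup_{v\in V_0}\{2(g,v)-(\lambda^2v,v)\}\le(\lambda^{-2}g,g).$$

Consequently $nB_g\ge{\rm tr}\,L\tilde T^{-1}$, where, with square brackets denoting commutators,

$$\tilde T=A_1TA_1+A_2TA_2=T-\tfrac12\sum_{s=1}^2[A_s,[A_s,T]] .$$

The inequality $\tilde T^{-1}\ge2U-U\tilde TU$ now gives

$$nB_g\ge{\rm tr}\,LU+{\rm tr}\,LU(I-TU)+\tfrac12\sum_s{\rm tr}\,[ULU,A_s][A_s,T].$$

The first term is $nr$. The second is $O(\ln n)$ by (4.1). The diagonal entries of $A_s$ lie in $[0,1]$ and have total variation at most 2. Therefore $\|[A_s,T]\|_{HS}^2$ and $\|[A_s,U]\|_{HS}^2$ are at most $C\sum_{0<j\le2N}j^{-1}$. Since $A_s$ commutes with $L$, the third term is also $O(\ln n)$.

For $\mu=\mu_0$ and $f\in V_0$, the risk of $L\tilde f$ is exactly $r+\kappa^2(q(f)-Q)$. So the Gaussian posterior mean $f_g$ satisfies

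$$E\|f_g-L\tilde f\|^2=r-B_g\le Cn^{-1}\ln n.\tag{4.3}$$

Now condition the prior on the event $\mathcal A=\{Q(1-1/N)\le q(f)\le Q\}$. To bound its probability, write $q=z^\top Az$, where $z$ is standard normal of dimension $p\asymp N$, $A\ge0$, ${\rm tr}A=Q$ and $\|A\|_{op}\le C/N$. Then $q=q_0|z|^2/p$, where $q_0=E(q\mid z/|z|)$ is independent of $|z|$. Since ${\rm Var}\,q_0\le{\rm Var}\,q\le C/N$, we have $|q_0-Q|\le CN^{-1/2}$ with probability at least $1/2$. For such $q_0$, the event $\mathcal A$ places the chi-squared variable $|z|^2$ in an interval of length at least $c$ within $Cp^{1/2}$ of $p$. Hence $P(\mathcal A)\ge cN^{-1/2}$.

Let $f_{\mathcal A}=E(f\mid Z,\mathcal A)$. Given $Z$, the vector $f-f_g$ is centered Gaussian with covariance at most $C/n$. Jensen's inequality gives

$$\exp\{(v,f_{\mathcal A}-f_g)\}\le\exp(C\|v\|^2/n)/P(\mathcal A\mid Z)\quad\text{for all }v .$$

Thus $\|f_{\mathcal A}-f_g\|^2\le Cn^{-1}\ln(1/P(\mathcal A\mid Z))$. Since $E\{1/P(\mathcal A\mid Z)\mid\mathcal A\}\le1/P(\mathcal A)$, we obtain $E(\|f_{\mathcal A}-f_g\|^2\mid\mathcal A)\le Cn^{-1}\ln n$.

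A nonzero centered Gaussian vector $Y$ satisfies $E\exp(\|Y\|^2/(4E\|Y\|^2))\le\sqrt2$. By Jensen's inequality again, conditioning on $\mathcal A$ increases the left-hand side of (4.3) by at most a factor $C\ln n$. The conditioned prior is carried by $\mathcal F$, and its Bayes risk is

$$E(\|L\tilde f-f\|^2\mid\mathcal A)-E(\|L\tilde f-f_{\mathcal A}\|^2\mid\mathcal A)\ge r-\kappa^2Q/N-Cn^{-1}\ln^2n .$$

Since $\kappa^2/N\le C/n$, the lemma follows. ∎

The following stability theorem is the main step. In a scalar Gaussian channel, a nearly linear posterior mean is known to force a nearly Gaussian prior (Calmon, Polyanskiy and Wu (2018), Barnes and Dytso (2025)). Here the dimension grows, and we need control of the second and third posterior moments. Put

$$H^0(x,y)=2n^{-3}\lambda^4(x)\lambda^2(y)\,K(x-y)\,(K*K)(x-y).$$

**Theorem 4.1.** *Let $\mu$ be a random measure with regular values, and let $\pi$ be a prior on $\mathcal F$ with $EB(\pi,\mu)\ge r-\tilde O(1/n)$. Let $\bar G$ and $\bar H$ be the averages of $G$ and $H$ over $\mu$. Then*

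$$\int\bar G\lambda^{-2}dx\sim\frac{2m}{2m+1}\frac rn,\qquad\sup\bar G+\int|\bar G'|dx=o(r^2).\tag{4.4}$$

*For every measure $\gamma$ on $[0,1]^2$ whose two marginals have densities bounded by $C$,*

$$\iint|\bar H-H^0|\,d\gamma=o(r^2/n).\tag{4.5}$$

*The conclusions are uniform over any family in which the hypotheses hold uniformly.*

**Proof of Theorem 4.1.** Expectations now include $\mu$. Put $e_L=P_\mu e$, $e_H=e-e_L$ and $\chi=\langle\tau(f)\rangle\le Q$. The average risk of $L\tilde f$ equals $EB+E\|\bar f-L\tilde f\|^2$. Lemma 4.1, Lemma 3.1 and (4.2) therefore give

$$E\|\bar f-L\tilde f\|^2=\tilde O(\omega/n),\qquad E\chi=\tilde O(\omega/N),\qquad\|\bar f-\Pi\bar f\|_*^2+\langle\|e_H\|_*^2\rangle\le Cr\omega^{-2}\chi .\tag{4.6}$$

Also $e_L(x)=(e,g_x)_\mu$ for some $g_x\in V$ with $\|g_x\|_\mu^2\le CJ/n$. By (3.5), $e_L^2(x)\prec r\omega$.

Let $\Sigma$ be the operator with kernel $\Sigma(x,y)=\langle e_L(x)e_L(y)\rangle$. Define

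$$b_x=\langle e\,e_L(x)\rangle,\qquad\Delta_{xy}=e(x)e(y)-e_L(x)e_L(y),\qquad\delta=\omega^{-3}r/n,$$

$$c_x^0(t)=n^{-1}\lambda^2(x)K(t-x),\qquad c_x^1(t)=n^{-1}\lambda^2(t)K(t-x).$$

The last two functions are the kernels of $n^{-1}L\lambda^2$ and of its adjoint. We shall establish four relations:

$$E\|\Sigma-n^{-1}L\lambda^2\|_{HS}^2=\tilde O(\delta),\tag{4.7}$$

$$E\int\big\{\|b_x-c_x^0\|^2+\|c_x-c_x^0\|^2+\|c_x-c_x^1\|^2+J^{-2}\|\partial_x(c_x-c_x^1)\|^2\big\}dx=\tilde O(\delta),\tag{4.8}$$

$$E\iint\big\{\|\langle e\,\Delta_{xy}\rangle\|^2+\|c_x\|\|c_y\|\,|\langle\Delta_{xy}\rangle|\big\}d\gamma=\tilde O(\omega^{-1/2}r^2/n),\tag{4.9}$$

$$E\iint\|\langle e\,e_L(x)e_L(y)\rangle\|^2d\gamma=\tilde O(\omega^{-2}r^2/n).\tag{4.10}$$

We first show that they imply the theorem. We have $\|c_x^0\|^2=n^{-2}\lambda^4(x)\sum\ell_j^2\le Cr/n$. So (4.8) and (2.1) give the first part of (4.4).

The function $\|c_x^1\|^2=n^{-2}(\lambda^4*K^2)(x)$ has supremum and total variation at most $Cr/n$. Also $\|\partial_xc_x^1\|^2\le CN^2r/n$. Expand $\bar G'=2E(c_x,\partial_xc_x)$ about $c_x^1$ and use (4.8). This gives

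$$\int|\bar G'|dx\le Cr/n+\tilde O(\omega^{-1/2}Nr/n)=o(r^2).$$

Since $\sup\bar G\le\int\bar G+\int|\bar G'|$, the second part of (4.4) follows.

By (4.9) and (4.10), the term $\|c_{xy}\|^2$ is negligible in (4.5). By (4.9), we may replace $c_x(y)$ in $H$ by $\Sigma(x,y)$. Since $H^0=2(c_x^0,c_y^0)c_x^0(y)$, it remains to bound

$$[(c_x,c_y)-(c_x^0,c_y^0)]\,\Sigma(x,y)+(c_x^0,c_y^0)\,[\Sigma(x,y)-c_x^0(y)].$$

We have $\Sigma(x,y)\prec r\omega$. By (4.8), the first term has expected absolute integral $\tilde O(r\omega(\delta r/n)^{1/2})=\tilde O(\omega^{-1/2}r^2/n)$. In the second term, $\Sigma(x,\cdot)-c_x^0$ lies in $V$, so its supremum is at most $CJ^{1/2}$ times its norm. By (4.7), this term contributes $\tilde O((r/n)(J\delta)^{1/2})=\tilde O(\omega^{-1}r^2/n)$. This proves (4.5). We now verify (4.7)–(4.10).

*Proof of (4.7).* In this step, norms $|\cdot|$, adjoints and gradients on $V$ refer to $(\cdot,\cdot)_\mu$. Given $(\mu,Z^\perp)$, the posterior is an exponential family with natural parameter $\hat f$ and statistic $P_\mu f$. Hence the Jacobian of $P_\mu\bar f$ with respect to $\hat f$ is the self-adjoint operator

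$$\Gamma v=\langle e_L(e_L,v)_\mu\rangle .$$

The vector $u=P_\mu\bar f-L\tilde f$ has Jacobian $D=\Gamma-L$. By (4.6) and Lemma 3.1,

$$E|u|^2\le CnE\|\bar f-L\tilde f\|_*^2=\tilde O(\omega).$$

Hold $(\mu,f,Z^\perp)$ fixed and regard $F=(u,e_L)_\mu+|u|^2/2$ as a function of $\zeta$. Its gradient is

$$D^*e_L-\Gamma u+D^*u=D^*e_L-L^*u .$$

Gaussian integration by parts yields

$$E\{F(|\zeta|^2-\dim V)\}=E(D\zeta,e_L)_\mu-E(L\zeta,u)_\mu,\qquad E(L\zeta,u)_\mu=E\,{\rm tr}\,L^*D .$$

Both $D$ and $\zeta+e_L=\hat f-P_\mu\bar f$ are functions of the data, so $E(D\zeta,e_L)_\mu=-E\,{\rm tr}\,D\Gamma$. Combining these three identities,

$$E\|D\|_{HS}^2=-E\{F(|\zeta|^2-\dim V)\}-2E(L\zeta,u)_\mu .\tag{4.11}$$

Let $\beta=1+E\|D\|_{HS}^2$. Since $L$ is bounded, $E\|\Gamma\|_{op}\le C\beta^{1/2}$. Conditioning on the data, we obtain

$$E|F|\le E\big(|u|\,\|\Gamma\|_{op}^{1/2}\big)+E|u|^2\le\tilde O(\omega)\beta^{1/4}.$$

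Now $|\zeta|^2-\dim V\prec J^{1/2}$, and the last term of (4.11) is $\tilde O((J\omega)^{1/2})$. By (3.2), $\beta\le\tilde O(J^{1/2}\omega)\beta^{1/4}$. That is,

$$\beta=\tilde O(N^{2/3}\omega^2)=\tilde O(N\omega^{-3}).$$

We return to the inner product of $L_2[0,1]$, which changes Hilbert–Schmidt norms on $V$ by a bounded factor. Define $W$ on $V$ by $(Wg_1,g_2)=(g_1,g_2)_\mu$. Then $\Gamma=\Sigma W$, $\|W^{-1}\|_{op}\le C/n$ and $\|W-nT\|_{op}\le Cn\eta$. Hence

$$E\|\Sigma-LW^{-1}\Pi\|_{HS}^2\le C\beta/n^2=\tilde O(\delta).$$

By (4.1), $\|W^{-1}-U/n\|_{HS}\le Cn^{-1}(J^{1/2}\eta+\ln n)=\tilde O(1/n)$ and $\|LU-L\lambda^2\|_{HS}=\tilde O(1)$. This proves (4.7).

*Proof of (4.8).* Put $\rho=2\|\Sigma\|_{op}+2\langle\|e_H\|^2\rangle$. It bounds the operator norms of the posterior covariances of both $e$ and $e_L$. So for any scalar $Y$,

$$\max\{\|\langle eY\rangle\|^2,\|\langle e_LY\rangle\|^2\}\le\rho\langle Y^2\rangle .\tag{4.12}$$

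By (4.6) and (4.7), $E\rho^2\le\tilde O(\delta)+Cr^2\omega^{-4}E\chi=\tilde O(\delta)$. Therefore

$$E\rho\chi^{1/2}=\tilde O(1/(n\omega)),\qquad E\rho\langle\|e_H\|_*^2\rangle=\tilde O(\delta).\tag{4.13}$$

Now $b_x-\Sigma(\cdot,x)=\langle e_He_L(x)\rangle$ and $c_x-b_x=\langle e\,e_H(x)\rangle$. Apply (4.12) with $Y$ a value of $e_H$ or $e_H'$. By (4.13), these two kernels and $J^{-1}\partial_x(c_x-b_x)$ have expected squared $L_2([0,1]^2)$ norm $\tilde O(\delta)$.

Since $\Sigma$ is self-adjoint, (4.7) shows that it is equally close to $c^0$ and $c^1$. Finally, $b_x-c_x^1$ is a trigonometric polynomial in $x$ of degree at most $J$. Differentiation therefore increases its norm by at most a factor $2\pi J$. This proves (4.8).

*Proof of (4.9).* By (4.12), the integrand is at most

$$\rho\big\{\langle\Delta_{xy}^2\rangle+\langle e^2(x)+e^2(y)\rangle\langle|\Delta_{xy}|\rangle\big\}.$$

We have $\Delta_{xy}=e_H(x)e(y)+e_L(x)e_H(y)$. So the expression in braces is bounded by a sum of posterior means of products of four factors, involving at most two posterior draws. Each factor is $|e|$, $|e_L|$ or $|e_H|$ at $x$ or $y$, and at least one is $|e_H|$.

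Apply Hölder's inequality with exponents $2,6,6,6$, and use the bound on the marginals of $\gamma$. The integral is at most

$$C\rho\,\langle\|e_H\|^2\rangle^{1/2}\Big\langle\int(e^6+e_L^6)dx\Big\rangle^{1/2}.$$

The last factor is $\prec(r\omega)^{3/2}$ by Lemma 3.2 and $e_L^2(x)\prec r\omega$. By (4.6) and (4.13), the expectation is

$$\tilde O\big(r^{1/2}\omega^{-1}(r\omega)^{3/2}/(n\omega)\big)=\tilde O(\omega^{-1/2}r^2/n).$$

*Proof of (4.10).* Let $\phi=b_x-c_x^0$ and $v=g_y/\|g_y\|_\mu$. Let $\partial_v$ denote the derivative with respect to $\hat f$ in the direction $v$. Then

$$\langle e\,e_L(x)e_L(y)\rangle=\|g_y\|_\mu\,\partial_v\phi .$$

For $s\ge1$, $\partial_v^s\phi$ is the joint posterior cumulant of $e$, $e_L(x)$ and $s$ copies of $(e,v)_\mu$. By (3.5), $E\|\partial_v^s\phi\|^2\le C_s$.

Expand $\phi$ in Hermite polynomials of the standard normal coordinate $(\zeta,v)_\mu$, holding $(\mu,f,Z^\perp)$ and the other coordinates of $\zeta$ fixed. This gives numbers $\alpha_k\ge0$ such that

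$$E\|\partial_v^s\phi\|^2=\sum_kk(k-1)\cdots(k-s+1)\alpha_k,\qquad s\ge0 .$$

Splitting the sum for the first derivative at $k=n^\epsilon$, we obtain

$$E\|\partial_v\phi\|^2\le n^\epsilon E\|\phi\|^2+C_sn^{-\epsilon(s-1)} .$$

Take $s$ large and integrate with respect to $\gamma$. By (4.8) and $\|g_y\|_\mu^2\le Cr\omega$, the left-hand side of (4.10) is $\tilde O(r\omega\delta)$, as required. This completes the proof of Theorem 4.1. ∎

## 5. Comparison of the Designs

**Proof of Theorem 2.1.** For each assertion we construct a path $\mu_t$, $0\le t\le1$, from $\mu_0$ to the measure of the other experiment. Put $\varphi_\pi(t)=EB(\pi,\mu_t)$ and $R(t)=\sup_\pi\varphi_\pi(t)$. In each case we check that, uniformly over all priors,

$$\sup_t|\varphi_\pi'(t)|=\tilde O(1/n).\tag{5.1}$$

Choose priors $\pi_0$ and $\pi_1$ that attain $R(0)$ and $R(1)$ to within $n^{-3}$. Then

$$\int_0^1\varphi_{\pi_0}'(t)dt-n^{-3}\le R(1)-R(0)\le\int_0^1\varphi_{\pi_1}'(t)dt+n^{-3}.\tag{5.2}$$

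By Lemma 4.2 and (5.1), both priors satisfy $\varphi_\pi(t)\ge r-\tilde O(1/n)$ for all $t$. So Theorem 4.1 can be used to evaluate both sides of (5.2).

*Proof of (2.3).* Let $\mu_t$ be the linear path from $\mu_0$ to the measure $\mu_1$ of the fixed design. The number of design points in any interval $I$ differs from $n\int_Ih$ by at most 2. Integration by parts shows that $\mu_t$ is regular and that

$$|\varphi_\pi'(t)|=\Big|\int G\sigma^{-2}\,d\Big(\sum_i\delta_{X_i}-nh\,dx\Big)\Big|\le C\Big(\sup G+\int|G'|dx\Big).$$

Thus (5.1) follows from (3.7) and (3.1). Relation (2.3) then follows from (4.4) and (5.2).

*Proof of (2.5).* The measures $\mu_t=(1+tk/n)\mu_0$ are regular, and $\varphi_\pi'(t)=-k\int G\lambda^{-2}dx$. Again (3.7) and (3.1) give (5.1). Then (4.4) and (5.2) give (2.5).

*Proof of (2.4).* We use Lindeberg's replacement method; see Korada and Montanari (2011) for its use with random design matrices. Put

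$$\nu_i=\sigma^{-2}(X_i)\delta_{X_i},\qquad\bar\nu_i=E\nu_i,$$

so that $\sum\bar\nu_i=\mu_0$. Independently for each $i$, let $\nu_{it}$ equal $\nu_i$ with probability $t$ and $\bar\nu_i$ otherwise. Set $\mu_t=\sum\nu_{it}$. With $\nu_i'$ an independent copy of $\nu_i$,

$$\varphi_\pi'(t)=\sum_iE\{B(\pi,\mu_t+\nu_i'-\nu_{it})-B(\pi,\mu_t+\bar\nu_i-\nu_{it})\}.$$

Let $\mathcal G_t$ be the event that $\mu_t$ satisfies (3.3) with half of its right-hand side. Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$, and use monotonicity for the other intervals. This gives $P(\mathcal G_t^c)=O(n^{-a})$ for every $a$, uniformly in $t$ and in the design. On $\mathcal G_t$, all the measures in the last display are regular.

Expand both Bayes risks about $\mu_t$ by Lemma 3.3, and average over $\nu_i'$. The linear terms cancel, and so do the quadratic terms that contain $\nu_{it}$. The remainders have total expectation

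$$\tilde O(r^4)\int\Omega\,d\mu_0=\tilde O(nr^4)=\tilde O(r^2/N).$$

Therefore

$$\varphi_\pi'(t)=\frac n2\iint E(H\mid\mathcal G_t)\,d(\gamma_1-\gamma_2)+o(r^2),\tag{5.3}$$

where

$$\gamma_1=n^{-1}\sum_iE(\nu_i\otimes\nu_i),\qquad\gamma_2=n^{-1}\sum_i\bar\nu_i\otimes\bar\nu_i .$$

The marginals of $\gamma_1$ and $\gamma_2$ have bounded densities because $n^{-1}\sum h_{ni}=h$. By (3.7), the right-hand side of (5.3) is $\tilde O(nr^3)=\tilde O(1/n)$. This is (5.1).

For $\pi_0$ and $\pi_1$, apply Theorem 4.1 to $\mu_t$ conditioned on $\mathcal G_t$. By (4.5), (5.2) and (5.3),

$$R_n^{\rm ind}-R_n^{\rm wn}=\frac n2\iint H^0\,d(\gamma_1-\gamma_2)+o(r^2).$$

Let $\psi_n=K\cdot(K*K)/(\sum\ell_j\sum\ell_j^2)$. The main term equals

$$\frac{\sum\ell_j\sum\ell_j^2}{n^2}\cdot\frac1n\sum_iE\Big\{\frac{\sigma^2(X_i)}{h^3(X_i)}\Big[1-\frac{h(X_i)}{h(X_i')}\psi_n(X_i-X_i')\Big]\Big\}.\tag{5.4}$$

By (2.1), the first factor is asymptotic to $\frac{2m}{2m+1}r^2/\Lambda^2$.

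We have $|\psi_n|\le1$. Summation by parts gives $|\psi_n(t)|\le C/(N|t|)$ for $|t|\le1/2$. Riemann sums give $\psi_n(u/N)\to\psi(u)$ uniformly on bounded sets. It follows that

$$\frac{h(x)}{h(y)}\psi_n(x-y)-\psi(N(x-y))\to0$$

uniformly over $N^{-1/2}\le x\le1-N^{-1/2}$ and $0\le y\le1$. The remaining values of $x$ have $h$-probability $o(1)$. So the second factor in (5.4) is $D_n+o(1)$, uniformly over the designs. This proves (2.4) and completes the proof of Theorem 2.1. ∎

## References

Barnes, L. and Dytso, A. (2025). Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation. arXiv:2511.16864.

Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30**, 688-707.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384-2398.

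Chu, C.-K. and Marron, J. S. (1991). Choosing a kernel regression estimator. *Statist. Sci.* **6**, 404-419.

Calmon, F. P., Polyanskiy, Y. and Wu, Y. (2018). Strong data processing inequalities for input constrained additive noise channels. *IEEE Trans. Inform. Theory* **64**, 1879-1892.

Efromovich, S. (1996). On nonparametric regression for iid observations in a general setting. *Ann. Statist.* **24**, 1126-1144.

Efromovich, S. and Pinsker, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica* **6**, 925-942.

Galtchouk, L. and Pergamenshchikov, S. (2009). Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression. *J. Korean Statist. Soc.* **38**, 305-322.

Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* **57**, 2371-2385.

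Hedberg, L. I. (1972). On certain convolution inequalities. *Proc. Amer. Math. Soc.* **36**, 505-510.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* **41**, 783-801.

Korada, S. B. and Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inform. Theory* **57**, 2440-2450.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* **50**, 2157-2178.

Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* **13**, 984-997.

Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* **52**, 2816-2850.

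Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* **55**, 3613-3628.

Pinsker, M. S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120-133.

Reiss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36**, 1957-1982.

Rohde, A. (2004). On the asymptotic equivalence and rate of convergence of nonparametric regression and Gaussian white noise. *Statist. Decisions* **22**, 235-243.

Sollich, P. and Halees, A. (2002). Learning curves for Gaussian process regression: approximations and bounds. *Neural Comput.* **14**, 1393-1428.
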